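# Exact Asymptotics of Federated Policy Gradient with Arbitrary Features under Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behavior of unregularized federated policy gradient (FedPG) for log-linear policies, with arbitrary features and arbitrary heterogeneity. With REINFORCE estimates, local training and suitably decreasing steps, the parameters almost surely satisfy
$$\theta=w_1\log t+w_2\log\log t+\dots+\theta_\infty+o(1),$$
where $t$ is the cumulative step size and the finitely many vectors $w_i$ are orthogonal. Hence the policy converges. Its value approaches the limit as $(|w_1|^2+o(1))/t$, with a constant bounded in terms of the features alone. In the tabular case the limit is near-optimal for every agent, without the assumption on the iterates made by Labbi et al. (2025). These results follow from a general theorem on perturbed gradient curves, for a class of non-convex functions that is closed under averaging. We also show that arbitrarily small heterogeneity can produce iterated logarithms of any depth.

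## 1 INTRODUCTION

In federated reinforcement learning (FRL), agents in different environments train one policy by averaging their local updates. Labbi et al. (2025) gave global guarantees for tabular softmax policy gradient in this setting, and identified the main obstacle. Each agent's value satisfies a Łojasiewicz inequality, but the average of these values need not.

Their unregularized guarantee assumes that every agent's Łojasiewicz coefficient stays above a constant $\mu>0$ along the whole trajectory. This requires every agent's optimal actions to keep a probability bounded away from zero, which can fail as soon as two agents prefer different actions. Their error floor also scales as $\mu^{-1/2}$. Without the assumption, their analysis does not say whether the policy converges, how fast, or to what. With function approximation, even the single-agent inequality is lost.

We answer these questions by using a property that survives averaging: the objective is an o-minimal, polynomially bounded function of $e^\theta$. Classical convergence theorems for such functions need bounded iterates, whereas softmax parameters typically diverge. We therefore describe the divergence itself, one scale at a time.

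**Table 1.** Unregularized policy gradient with heterogeneous dynamics. Here $\Delta=2\varepsilon_{\mathsf r}(1-\gamma)^{-2}+\gamma\varepsilon_{\mathsf P}(1-\gamma)^{-3}$. Our rates are asymptotic, while the earlier ones are finite-time.

| | Policies | Landscape or trajectory assumption | Guarantee |
|---|---|---|---|
| Wang et al. (2024) | smooth | none | small gradient |
| Zhu et al. (2024) | smooth | gradient domination | value gap |
| Labbi et al. (2025) | tabular | coefficients stay above $\mu$ | value gap, floor proportional to $\mu^{-1/2}$ |
| **Theorem 5.2** | any features | none | limit policy, full expansion, exact rate |
| **Theorem 5.3** | tabular | none | floor $\Delta$ for every agent and state |

Our contributions are the following.

- We prove an iterated-logarithm expansion, with a convergent remainder, for approximate gradient curves of a broad class of non-convex functions.
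- We deduce that FedPG converges almost surely to a single policy for every feature map and every level of heterogeneity, and we identify the constant in its $1/t$ rate.
- For tabular policies, we remove the assumption on the iterates and its constant from the error floor.
- We construct two nearly identical agents whose policies converge at rate $1/t$ separately, but only at an iterated-logarithmic rate when trained together.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 contain the main results, and Section 6 gives the construction. Complete proofs are in the supplementary materials.

## 2 RELATED WORK

**Policy Gradient Methods.** For one agent and exact gradients, Agarwal et al. (2021) prove global convergence of tabular softmax policy gradient, and Mei et al. (2020) obtain the rate $O(1/t)$. The transient phase can be exponentially long (Li et al., 2023). These analyses use the fact that the value improves at every state, which fails for averaged objectives. Zhang et al. (2022) meet the same difficulty in potential games and assume isolated stationary policies. With linear features, Lin et al. (2025) prove global convergence for bandits under conditions on the features. Labbi et al. (2026) obtain explicit rates through regularization and other parameterizations.

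**Federated RL.** Jin et al. (2022) study the averaged objective under heterogeneous dynamics. Wang et al. (2024) find approximate stationary points, and Zhu et al. (2024) obtain fast rates under gradient domination. Our algorithm is the unregularized method of Labbi et al. (2025), with general features and round-dependent hyperparameters.

**Limits of Gradient Methods.** Stochastic gradient methods converge on analytic functions when their iterates stay bounded (Tadić, 2015; Dereich and Kassing, 2021). The latter work has the same step-size threshold $2/3$ as ours.

For linear classification of separable data, Soudry et al. (2018) find an expansion in iterated logarithms with a bounded remainder. They show that the remainder converges under genericity and rank conditions. Their expansion is the closest precedent for ours, and also proceeds by induction on subspaces. Their directions come from explicit maximum-margin problems, which are unavailable here.

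Convergence in direction of exact gradient flows is the subject of Thom's gradient conjecture (Kurdyka et al., 2000) and its versions at infinity (Grandjean, 2007; Ji and Telgarsky, 2020; Do et al., 2026). Recent preprints address non-oscillation of these flows (Ding, 2026; arXiv:2612.33902). We borrow from this literature the idea of an almost monotone control function. What we add is the complete expansion and its stability under noise, discretization and client drift. Lemma 4.1 is a quantitative, first-order counterpart of the polyhedral structure of logarithmic limit sets (Alessandrini, 2013).

## 3 PRELIMINARIES

**Problem Setting.** There are $M$ agents with common finite spaces $\mathcal S,\mathcal A$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. Agent $c$ has kernel $\mathsf P_c$ and rewards $\mathsf r_c\in[0,1]$. Heterogeneity is measured by
$$\varepsilon_{\mathsf P}=\max_{c,c',s,a}\|\mathsf P_c(\cdot|s,a)-\mathsf P_{c'}(\cdot|s,a)\|_1,\qquad \varepsilon_{\mathsf r}=\max_{c,c'}\|\mathsf r_c-\mathsf r_{c'}\|_\infty .$$
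We write $V_c^\pi,Q_c^\pi,A_c^\pi$ for the value, action-value and advantage functions, $V_c^\star$ for the optimal value, and $d_c^\pi$ for the normalized discounted state occupancy. Let
$$J(\pi)=\frac1M\sum_cV_c^\pi(\rho),\qquad J^\star=\frac1M\sum_cV_c^\star(\rho).$$

Given arbitrary features $\phi(s,a)\in\mathbb R^n$, set $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$ and $J(\theta)=J(\pi_\theta)$. The *tabular* case is that of one-hot features. The policy gradient theorem gives
$$\nabla J(\theta)=\sum_{s,a}\pi_\theta(a|s)D^{\pi_\theta}(s,a)\phi(s,a),\qquad D^\pi(s,a)=\frac{\sum_cd_c^\pi(s)A_c^\pi(s,a)}{M(1-\gamma)},\tag{1}$$
and $\sum_a\pi(a|s)D^\pi(s,a)=0$.

Each $V_c^\pi(\rho)$ is a rational function of $\pi$ without poles on the compact set of policies. Its derivatives in $\theta$ of every order are therefore bounded. Let $L_2$ bound the operator norm of $\nabla^2J$.

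Throughout, $|\cdot|$ is the Euclidean norm, $\Pi_L$ is the orthogonal projection onto $L$, and $\log_i$ is the $i$-fold iterated logarithm.

**Tame Functions.** *Definable* means first-order definable, with real parameters, from arithmetic, analytic functions restricted to compact boxes, and the powers $x\mapsto x^\lambda$ for $\lambda\in\mathbb R$. This structure, $\mathbb R_{\rm an}^{\mathbb R}$, is o-minimal and polynomially bounded (Miller, 1994).

A function $u$ on an open set $U\subset\mathbb R^n$ is **tame** if it is $C^1$ and $x\mapsto u(\log x_1,\dots,\log x_n)$ is definable. Sums, products and quotients of tame functions are tame, and so is $e^{\langle v,\theta\rangle}$ for every real vector $v$. Thus $J$ is tame, whatever the features and environments.

## 4 GRADIENT CURVES OF TAME FUNCTIONS

**Structure Lemma.** On a logarithmic scale, the graph of a tame function is close to finitely many subspaces, in both position and tangent direction.

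**Lemma 4.1.** *Let $u>0$ be tame on $U$. Put $\xi(\theta)=(\theta,-\log u(\theta))$, and let $q(\theta)$ be the unit vector in the direction $(\nabla u(\theta),u(\theta))$. There are a finite family $\mathcal L$ of linear subspaces of $\mathbb R^{n+1}$ and a constant $C$ such that, for all $\theta\in U$ and $R\ge1$, some $L\in\mathcal L$ satisfies*
$$\operatorname{dist}(\xi(\theta),L)\le CR,\qquad |\Pi_Lq(\theta)|\le e^{-R}.$$

**Corollary 4.2.** *If $u$ is tame, there is $c>0$ such that $|\nabla u|\ge c|u|$ wherever $|u|\le c$. If $F$ is tame and bounded, there are a finite set $\mathcal V\subset\mathbb R$ and $c>0$ such that*
$$|\nabla F(\theta)|\ge c\operatorname{dist}(F(\theta),\mathcal V)\quad\text{for all }\theta .$$

The federated objective thus satisfies a quadratic Łojasiewicz inequality with a uniform constant, once the optimal value is replaced by finitely many levels.

**Asymptotic Expansion.** A locally Lipschitz curve $\theta:[t_0,\infty)\to U$ is an *approximate gradient curve* of $F$ if, for some $\kappa>0$,
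$$\dot\theta=\nabla F(\theta)+e,\qquad\int_t^\infty|e|^2=O(t^{-1-\kappa}).\tag{2}$$
By Cauchy–Schwarz on dyadic intervals, $e$ is then integrable.

**Theorem 4.3.** *Let $F$ be tame and bounded above, and let $\theta$ be an approximate gradient curve of $F$. There are $k\in\{0,\dots,n\}$, nonzero pairwise orthogonal vectors $w_1,\dots,w_k$, a vector $\theta_\infty$ and a number $F_\infty$ such that*
$$\theta(t)=\sum_{i=1}^kw_i\log_it+\theta_\infty+o(1),\qquad F_\infty-F(\theta(t))=\frac{|w_1|^2+o(1)}t,$$
*where $w_1=0$ if $k=0$. Moreover, $\int_t^\infty|\dot\theta|^2=O(1/t)$, and $w_1$ belongs to a finite set determined by $F$ and $F_\infty$.*

***Sketch of proof.*** Let $u=F_\infty-F$, and suppose that the curve has infinite length. Lemma 4.1 shows that the ratio of its length to $\log(1/u)$ is almost monotone. It follows that $\theta/\log(1/u)$ converges to a vector $w_1$ determined by a member of $\mathcal L$.

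On the clock $\log t$, the component of $\theta$ orthogonal to $w_1$ approximately descends the function $\log u+\langle w_1,\theta\rangle/|w_1|^2$. This function converges along the curve and is tame near its limiting level. The argument therefore repeats with one dimension fewer. See Appendix B. ∎

## 5 ANALYSIS OF FEDPG

### 5.1 Convergence with Arbitrary Features

**Algorithm (FedPG).** Start from any $\theta^0$. In round $r$:

1. Each agent sets $\theta_c^{r,0}=\theta^r$.
2. It performs $H_r$ steps $\theta_c^{r,h+1}=\theta_c^{r,h}+\eta_r\mathrm g_c^{r,h}$. Here $\mathrm g_c^{r,h}$ is the average, over $B_r$ fresh trajectories of its current policy $\pi_\theta$, of
$$\sum_{j<T_r}\gamma^j\,\mathsf r_c(s_j,a_j)\sum_{i\le j}\nabla\log\pi_\theta(a_i|s_i).$$
3. The server sets $\theta^{r+1}=M^{-1}\sum_c\theta_c^{r,H_r}$.

Put $\alpha_r=\eta_rH_r>0$ and $t_r=\sum_{i<r}\alpha_i$. A deterministic schedule is **admissible** if $T_r\ge3\log(r+2)/(1-\gamma)$ and one of the following holds for some $\kappa>0$.

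- **S-1 (local training).** $t_r\to\infty$ and $\sum_rt_{r+1}^{1+\kappa}\alpha_r^2\big(\alpha_r+\frac1{H_rB_r}\big)<\infty$.
- **S-2 (constant step).** $H_r=1$, $\eta_r=\eta\le1/L_2$ and $\sum_rr^{1+\kappa}/B_r<\infty$.

Exact gradients are allowed, with the convention $B_r=T_r=\infty$. Condition S-1 holds for any fixed $H$ and $B$ when $\eta_r\propto(r+1)^{-\beta}$ with $2/3<\beta\le1$.

**Lemma 5.1.** *For an admissible schedule, almost surely there is an approximate gradient curve $\vartheta$ of $J$ with $|\theta^r-\vartheta(t_r)|=o(t_r^{-1/2})$.*

To state the rate, define for $w\in\mathbb R^n$
$$\mathcal A_w(s)=\{a:\langle w,\phi(s,a)\rangle\ge\max_b\langle w,\phi(s,b)\rangle-1\},$$
$$\Phi_w=\operatorname{span}\{\phi(s,a)-\phi(s,b):s\in\mathcal S,\ a,b\in\mathcal A_w(s)\},\qquad K_\phi=\sup\{|w|^2:w\in\Phi_w\}.$$
The constant $K_\phi$ depends only on the features. It is finite, because there are finitely many possible spanning sets and $w$ has inner product at most $1$ in absolute value with each spanning vector of $\Phi_w$.

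**Theorem 5.2 (Exact asymptotics of FedPG).** *For any environments, features, initialization and admissible schedule, the following hold almost surely.*

1. *There are random $k\le n$, $\theta_\infty$, and nonzero pairwise orthogonal $w_1,\dots,w_k$ such that*
$$\theta^r=\sum_{i=1}^kw_i\log_it_r+\theta_\infty+o(1).$$
2. *The policies $\pi_{\theta^r}$ converge to a policy $\pi_\infty$. At state $s$, it is supported on the lexicographic maximizers of $(\langle w_i,\phi(s,a)\rangle)_{i\le k}$, with weights proportional to $e^{\langle\theta_\infty,\phi(s,a)\rangle}$.*
3. *With $w_1=0$ if $k=0$,*
$$\lim_{r\to\infty}t_r\big(J(\pi_\infty)-J(\theta^r)\big)=|w_1|^2\le K_\phi .$$
4. *The pair $(J(\pi_\infty),w_1)$ lies in a finite set that depends only on the environments and the features.*

### 5.2 Global Guarantee for Tabular Policies

With general features, the limit need not be a good policy, even for one agent. With tabular features, it is near-optimal.

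**Theorem 5.3.** *In the tabular case, almost surely $D^{\pi_\infty}\le0$. That is, $\pi_\infty$ satisfies the first-order optimality conditions for $J$ over all stationary policies. If $\rho$ has full support, then for every agent $c$ and state $s$,*
$$V_c^\star(s)-V_c^{\pi_\infty}(s)\le\Delta:=\frac{2\varepsilon_{\mathsf r}}{(1-\gamma)^2}+\frac{\gamma\varepsilon_{\mathsf P}}{(1-\gamma)^3},$$
*and*
$$J^\star-J(\theta^r)\le\Delta+\frac{|\mathcal S||\mathcal A|+o(1)}{4t_r}.$$
*The constant $|\mathcal S||\mathcal A|/4$ is attained when $|\mathcal A|$ is even.*

Under S-2 with $B_r=\lceil(r+1)^{2+\delta}\rceil$ and $\delta>0$, reaching error $\Delta+\epsilon$ takes $O(1/\epsilon)$ rounds and $O(\epsilon^{-3-\delta})$ trajectories per agent, as $\epsilon\to0$. Up to $\delta$, these are the exponents that Labbi et al. (2025) obtain under their assumption. The $o(1)$ term depends on the instance and on the sample path. In view of Li et al. (2023), it can remain large for exponentially long.

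**Remark 5.4 (Beyond RL).** The log-likelihood $F$ of binary or multiclass logistic regression is nonpositive, and $e^F$ is tame. Hence $F$ is tame on each set $\{F>-K\}$. Its first three derivatives are bounded, so the proof of Lemma 5.1 under S-2 applies. Exact gradient ascent with step at most $1/L_2$ therefore has the expansion of Theorem 4.3, with a convergent remainder, on every dataset.

## 6 STRUCTURE OF HETEROGENEOUS FRL

The higher terms of the expansion do occur, and heterogeneity can create them.

**Theorem 6.1.** *For every $k\ge2$ and $\varepsilon\in(0,1/2)$, there is a tabular instance with two agents, two actions, states $1,\dots,k$ and one absorbing state, uniform $\rho$, and $\varepsilon_{\mathsf P}=\varepsilon_{\mathsf r}=2\varepsilon$, with the following properties. For every admissible schedule, almost surely:*

1. *If either agent trains alone, its policy on $\{1,\dots,k\}$ converges at rate $O(1/t_r)$.*
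2. *If they train together, the expansion has exactly $k$ logarithmic terms, and*
$$\|\pi_{\theta^r}(\cdot|k)-\pi_\infty(\cdot|k)\|_1\asymp1/\log_{k-1}t_r .$$
3. *In joint training, the probability of the second agent's unique optimal action at state $2$ tends to zero.*

The third property shows that a uniform lower bound on the agents' Łojasiewicz coefficients can fail with probability one, under arbitrarily small heterogeneity. Theorem 5.3 still applies.

## 7 CONCLUSION

Averaging destroys the Łojasiewicz inequalities of single-agent RL, but it preserves tameness. This is enough to determine the asymptotic form of FedPG for any features, and to prove near-optimality for tabular policies without assumptions on the iterates.

Our results do not bound the transient phase or quantify the speed-up in $M$. They also leave open constant steps combined with several local updates, where client drift does not vanish.

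# Supplementary Materials

Positive constants $C,c,\delta$ may change from line to line.

## A Geometry of tame functions

We use the following facts about definable sets and functions (van den Dries, 1998; Miller, 1994).

- Cell decomposition and definable choice hold.
- The boundary of a definable set has empty interior.
- A definable function is $C^1$ outside a closed null set.
- In a definable family of one-variable functions, the number of intervals of continuity and monotonicity is uniformly bounded.
- A definable function of one variable grows at most polynomially at infinity.

We also use the following theorem.

**Preparation theorem** (van den Dries and Speissegger, 2002). *Let $f(x,y)$ be definable, with $y$ scalar. Its domain is covered by finitely many definable sets, on each of which*
$$f(x,y)=a(x)\,|y-\zeta(x)|^\lambda\,\omega(x,y),$$
*where $\lambda\in\mathbb R$, the functions $a,\zeta,\omega$ are definable, and $1/2\le\omega\le2$.*

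Sets of vectors $\theta$, $\xi$ or $\tau$ are called definable when they become so after exponentiating coordinates. Linear maps then become monomial maps, so this notion does not depend on the basis. The parameter $b\ge1$ below is not exponentiated.

**Lemma A.1.** *Let $(Y_b)_{b\ge1}$ be a definable family of subsets of $\mathbb R^m$ with empty interior. There is a finite union $Z$ of linear hyperplanes, independent of $b$, such that each $Y_b$ lies within bounded distance of $Z$.*

*Proof.* We first prove a claim by induction on $j$. For definable $f(b,x_1,\dots,x_j)$, there are a finite union $Z$ of hyperplanes, a finite set $\Lambda\subset\mathbb R^j$, and constants $C_b$ with the following property. If $\tau=\log x$ satisfies $\operatorname{dist}(\tau,Z)>C_b$ and $f(b,x)\ne0$, then
$$\big|\log|f(b,x)|-\langle\lambda,\tau\rangle\big|\le C_b\quad\text{for some }\lambda\in\Lambda .$$

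The case $j=0$ is trivial. For $j\ge1$, prepare $f$ in $x_j$ and apply the claim to the finitely many functions $a$ and $\zeta$. Keep their hyperplanes, and add $\{\tau_j=\langle\lambda',(\tau_1,\dots,\tau_{j-1})\rangle\}$ for each exponent $\lambda'$ obtained for a function $\zeta$. Far enough from all these hyperplanes, either $\zeta=0$ or $x_j/|\zeta|\notin[1/2,2]$. Then $|x_j-\zeta|$ is within a factor $2$ of $\max(x_j,|\zeta|)$, and the claim follows.

Now decompose $\{(b,x):\log x\in Y_b\}$ into cells. The fibers have empty interior, so on each cell some $x_j$ equals a positive definable function of $(b,x_1,\dots,x_{j-1})$. By the claim, $\tau$ is then at bounded distance either from a hyperplane attached to this function, or from one of finitely many hyperplanes $\{\tau_j=\langle\lambda,(\tau_1,\dots,\tau_{j-1})\rangle\}$. ∎

**Proof of Lemma 4.1.** For each subspace $L$, fix an orthonormal basis of $L^\perp$. Let $\delta_L(\xi)$ be the largest absolute coordinate of $\Pi_{L^\perp}\xi$ in this basis. It is comparable to $\operatorname{dist}(\xi,L)$, and $e^{\delta_L}$ is definable. Define
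$$G_{L,b}=\{\theta\in U:\delta_L(\xi(\theta))\le\log b,\ |\Pi_Lq(\theta)|\ge1/b\},\qquad D_b=\Pi_L\xi(G_{L,b}).$$

*(The set $D_b$ contains no large cube.)* Let $a_1,\dots,a_m$ be an orthonormal basis of $L\ne\{0\}$. By definable choice, select $y(\tau)\in L^\perp$ for $\tau\in D_b$ such that $\tau+y(\tau)\in\xi(G_{L,b})$.

Suppose that $D_b$ contains a cube of side $\varrho$ with edges parallel to the $a_j$. The vector $q$ is normal to the hypersurface $\xi(U)$, so $\langle q,a_j+\partial_jy\rangle=0$ almost everywhere in the cube. Hence
$$1/b\le|\Pi_Lq|\le\sum_j|\partial_jy| .$$
On each line parallel to $a_j$, the coordinates of $y$ are bounded by $\log b$ and have a uniformly bounded number of monotone pieces. Integrating over the cube gives $\varrho^m/b\le C_b\varrho^{m-1}$, which bounds $\varrho$.

*(A finite tree of subspaces.)* Consequently, $D_b$ lies within bounded distance of its boundary in $L$. Apply Lemma A.1 to these boundaries. We obtain finitely many hyperplanes of $L$, which we call its children, such that each $\xi(G_{L,b})$ lies within bounded distance of their union. Let $\mathcal L$ consist of $\mathbb R^{n+1}$ and all its descendants. This family is finite.

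Fix $b_0\ge1$ and $\theta\in U$, and start from $L_0=\mathbb R^{n+1}$. Suppose that $\delta_{L_i}(\xi)\le\log b_i$ with $b_i\ge b_0$. If $|\Pi_{L_i}q|\ge1/b_0$, then $\theta\in G_{L_i,b_i}$. Some child $L_{i+1}$ therefore satisfies $\delta_{L_{i+1}}(\xi)\le\log b_{i+1}$, where $b_{i+1}\ge b_i$ depends only on $b_i$. The process stops at the latest at $\{0\}$. Thus there is $b\ge1$ such that
$$\forall\theta\in U\ \ \exists L\in\mathcal L:\qquad\delta_L(\xi(\theta))\le\log b,\quad|\Pi_Lq(\theta)|<1/b_0 .$$

*(Quantitative bound.)* The infimum of such $b$ is a nondecreasing definable function of $b_0$. It is therefore at most $Cb_0^N$ for some $N$. Take $b_0=e^R$. ∎

**Proof of Corollary 4.2.** By treating $u$ and $-u$ separately, we may assume $u>0$. For each $L\in\mathcal L$ not contained in $\mathbb R^n\times\{0\}$, fix a vector $(a_L,1)\in L$. Let $K$ bound the norms of these vectors, and fix $R\ge1$ with $Ke^{-R}\le1/2$.

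If $-\log u>CR$, the subspace given by Lemma 4.1 is of this kind. Then
$$|\langle a_L,\nabla u\rangle+u|\le\tfrac12(|\nabla u|+u),$$
so $u\le(2K+1)|\nabla u|$.

For the second statement, apply the first to $F-v$ for each $v$ in the closure of the range of $F$. This gives an interval around each $v$ on which $|\nabla F|\ge c_v|F-v|$. Take a finite subcover. ∎

## B Proof of Theorem 4.3

The induction needs a more general statement, in which only a projection of the curve follows the gradient.

**Proposition B.1.** *Let $u$ be tame on $U$, let $\theta:[t_0,\infty)\to U$ be locally Lipschitz, and let $W\subset\mathbb R^n$ be a subspace. Put*
$$z=\Pi_W\theta,\qquad e=\dot z+\nabla u(\theta),\qquad E(t)=\int_t^\infty|\dot z|^2 .$$
*Suppose that $E$ is finite and that, for some $\kappa>0$,*
$$\int_t^\infty|e|^2=O(t^{-1-\kappa}),\qquad|u(\theta(t))-E(t)|=O\big(t^{-\kappa}(E(t)+1/t)\big).\tag{3}$$
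*Then $z(t)=\sum_{i\le k}w_i\log_it+z_\infty+o(1)$, with nonzero pairwise orthogonal $w_i\in W$, and $tE(t)\to|w_1|^2$. The vector $w_1$, taken to be $0$ if $k=0$, lies in a finite set determined by $u$ and $W$.*

To deduce Theorem 4.3, note that
$$\frac{d}{dt}F(\theta)=|\dot\theta|^2-\langle e,\dot\theta\rangle\ge\tfrac12\big(|\dot\theta|^2-|e|^2\big).$$
Since $F$ is bounded above, $\int|\dot\theta|^2$ is finite and $F(\theta(t))$ has a limit $F_\infty$. Take $u=F_\infty-F$ and $W=\mathbb R^n$. Cauchy–Schwarz gives $|u-E|\le Ct^{-\kappa/2}\sqrt{E/t}$, so (3) holds with $\kappa/2$ in place of $\kappa$.

**Proof of Proposition B.1.** We use induction on $\dim W$. All estimates are for large $t$, and almost everywhere when they involve $\dot z$. We abbreviate $u(\theta(t))$ to $u$.

### Step 1: Energy decay

By (3), $u\to0$. Corollary 4.2 and (3) then give $E\le C|\nabla u|+Ct^{-1-\kappa}$. Integrating over $[t,2t]$,
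$$tE(2t)\le C\int_t^{2t}|\dot z|+Ct^{-\kappa/2}\le C\sqrt{tE(t)}+C.\tag{4}$$
Iterating along dyadic times shows that $tE(t)$ is bounded. Therefore
$$E=O(1/t),\qquad|u-E|=O(t^{-1-\kappa}),\qquad\int_{t_0}^t|\dot z|=O(\log t).$$

If $z$ has finite length, it converges, and the first inequality in (4) gives $tE\to0$. This is the conclusion with $k=0$, and it covers the case $W=\{0\}$.

From now on, $z$ has infinite length, so $E>0$. Define
$$g=-\log E,\qquad p=\dot z/E,\qquad\nu=(-p,1).$$
Then $g\ge\log t-C$ and $\dot g=|p||\dot z|$.

### Step 2: Applying the structure lemma

For $\epsilon>0$, set
$$\mathcal N_\epsilon=\{t:E(t)\le t^{-1-\epsilon}\},\qquad\mathcal B=\{t:|e(t)|>t^{-1-\kappa/4}\}.$$
The curve $z$ travels a finite length during each of these sets of times:

- If $t'$ is the first point of $\mathcal N_\epsilon\cap[t,2t]$, the length traveled on $[t',2t]$ is at most $\sqrt{tE(t')}\le t^{-\epsilon/2}$.
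- By Markov's inequality, $\mathcal B\cap[t,2t]$ has measure $O(t^{1-\kappa/2})$. By Cauchy–Schwarz, the length traveled on it is $O(t^{-\kappa/4})$.

Both bounds are summable over dyadic $t$. Write $\mathcal N=\mathcal N_{\kappa/8}$, and call a time *regular* if it is outside $\mathcal N\cup\mathcal B$.

For $t\notin\mathcal N$ we have $u/E=1+O(t^{-7\kappa/8})$, so $u>0$. Put
$$y=p+\frac{\nabla u}u=\frac eu+\Big(1-\frac Eu\Big)p,\qquad\text{so that}\qquad\Big(\frac{\nabla u}u,1\Big)=\nu+(y,0).\tag{5}$$
At regular times $g\le(1+\kappa/8)\log t$, and hence
$$|y|\le Ct^{-\kappa/8}|\nu|\le Ce^{-\delta g}|\nu|.\tag{6}$$

Apply Lemma 4.1 on $\{u>0\}$, and let $\mathcal L'$ consist of the projections of its subspaces onto $W\times\mathbb R$. Each unit vector of a projected subspace has a preimage of norm at most $C$ in the original subspace. The two vectors have the same inner product with $\nu\in W\times\mathbb R$. So for $t\notin\mathcal N$ and $R\ge1$, some $L\in\mathcal L'$ satisfies
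$$\operatorname{dist}((z,g),L)\le CR,\qquad|\Pi_L\nu|\le C\big(e^{-R}|\nu|+|y|\big).\tag{7}$$

We draw two consequences. First, take $R=\sqrt g$, and use (6) and $|(z,g)|\le Cg$. At regular times,
$$|g-\langle p,z\rangle|=|\langle\nu,(z,g)\rangle|\le C\sqrt g\,(1+|p|).\tag{8}$$

Second, suppose that $z/g$ converges to some $w$, and take $R=\delta g$. The subspace in (7) is within $C\delta+o(1)$ of $(w,1)$. Since $\mathcal L'$ is finite, this subspace contains $(w,1)$ when $\delta$ is small enough. Thus
$$z/g\to w\quad\Longrightarrow\quad|\langle p,w\rangle-1|\le C\big(e^{-\delta g}|\nu|+|y|\big)\quad\text{for }t\notin\mathcal N.\tag{9}$$

### Step 3: The leading direction

Let $\ell(t)$ be the length traveled at regular times up to $t$, plus a constant chosen so that $|z|\le\ell$. Then $\ell\to\infty$ and $\ell\le Cg$, and
$$|z(t)-z(t')|\le|\ell(t)-\ell(t')|+C .$$
We have $\dot\ell=\lambda\dot g$, where $\lambda=1/|p|$ at regular times and $\lambda=0$ otherwise.

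By (8), $g-C\sqrt g\le|p|(\ell+C\sqrt g)$ at regular times. Hence $\lambda\le\ell/g+C/\sqrt g$, and
$$\frac d{dt}\,\frac\ell g=\Big(\lambda-\frac\ell g\Big)\frac{\dot g}g\le C\frac{\dot g}{g^{3/2}} .$$
The right side is integrable, so $\ell/g$ converges to some $\chi\ge0$.

If $\chi=0$, then $z/g\to0$. In that case (9) and (6) give $\lambda\le Ce^{-\delta g}$, so $\ell$ is bounded, a contradiction. Thus $\chi>0$.

Let $w=\lim_jz(t_j)/g(t_j)$ be any limit point of $z/g$. For fixed $\epsilon>0$, the $dg$-average of $\lambda$ over the times where $g\in[g(t_j),(1+\epsilon)g(t_j)]$ tends to $\chi$. Letting $\epsilon$ decrease slowly, we find regular times $t_j'$ with
$$g(t_j')/g(t_j)\to1,\qquad\limsup_j|p(t_j')|\le1/\chi .$$
Since $\ell/g$ converges, $z(t_j')/g(t_j')$ also tends to $w$. By (8), $\langle p(t_j'),w\rangle\to1$, while $|w|\le\chi$. Equality in Cauchy–Schwarz forces $|w|=\chi$ and $p(t_j')\to w/|w|^2$.

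Apply (7) at these times with $R=\sqrt g$, and pass to a subsequence along which $L$ is constant. In the limit,
$$(w,1)\in L,\qquad(-w/|w|^2,1)\perp L .$$
Every $a$ with $(a,1)\in L$ therefore satisfies $\langle a,w\rangle=|w|^2$. So $w$ is the point of least norm in $\{a:(a,1)\in L\}$, which leaves finitely many possibilities for $w$. The limit set of the bounded continuous curve $z/g$ is connected. Hence $z/g\to w\neq0$.

We next show that $g\sim\log t$. Fix $\epsilon>0$, and let $t'$ be the supremum of the times up to $t$ that lie outside $\mathcal N_\epsilon$. The total length is infinite, while the length on $\mathcal N_\epsilon$ is finite. So $t'\to\infty$ and $\ell(t)-\ell(t')=O(1)$. Since $\ell/g\to\chi>0$,
$$g(t)\sim g(t')\le(1+\epsilon)\log t .$$
Together with $g\ge\log t-C$, this proves $g\sim\log t$. In particular $\mathcal N$ is bounded, so (5) and (9) hold at all large times.

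### Step 4: Change of clock

Let $\sigma(t)=\int_{t_0}^tE$, and denote $d/d\sigma$ by a prime. Then $z'=p$ and $g'=|p|^2$. The clock $\sigma$ increases by $O(1)$ on each interval $[t,2t]$.

Call a function $f$ *negligible* if $\int_t^\infty|f|^2\,d\sigma=O(t^{-\delta})$ for some $\delta>0$. Cauchy–Schwarz on dyadic intervals then gives $\int_t^\infty|f|\,d\sigma=O(t^{-\delta/2})$. We have
$$\int_t^{2t}\frac{|e|^2}{E^2}\,d\sigma=O(t^{-7\kappa/8}),\qquad\int_t^{2t}|\nu|^2\,d\sigma\le C+g(2t)=O(\log t).$$
By (5), $y$ is negligible. By (9), so is $\beta:=\langle p,w\rangle-1$. Since $(\langle w,z\rangle-\sigma)'=\beta$,
$$\langle w,z\rangle-\sigma\ \text{ converges},\qquad\text{and hence}\qquad\sigma\sim|w|^2\log t.\tag{10}$$

Define
$$v=\frac w{|w|^2},\quad\hat W=W\cap w^\perp,\quad\hat z=\Pi_{\hat W}\theta,\quad h=g-\langle v,z\rangle,\quad\psi(\theta)=u(\theta)e^{\langle v,\theta\rangle}.$$
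The function $\psi$ is tame. Since $p=\hat z'+(1+\beta)v$ and $\langle v,\theta\rangle=\langle v,z\rangle$, direct computation gives
$$h'=|\hat z'|^2+|v|^2(\beta+\beta^2),\qquad\log\psi=-h+O(t^{-7\kappa/8}),\qquad\hat z'+\nabla\log\psi=y-\beta v.\tag{11}$$

We claim that $\int^\infty|\hat z'|^2d\sigma$ is finite. Otherwise (11) gives $h\to\infty$ and $\psi\to0$. Corollary 4.2 then gives $|\nabla\log\psi|\ge c$, and (11) yields $h\ge c^2\sigma/2-C$. But $z/g\to w$ implies $h=o(g)=o(\sigma)$, a contradiction.

So $\hat E(\sigma)=\int_\sigma^\infty|\hat z'|^2$ is finite, and $h$ converges to some $h_\infty$. Define $\hat u=h_\infty+\log\psi$ on the open set where $\psi>0$ and $|h_\infty+\log\psi|<1$. This function is tame, because the logarithm is evaluated only on a compact subinterval of $(0,\infty)$. The curve eventually stays in its domain.

By (10) and (11), both
$$|\hat u-\hat E|\qquad\text{and}\qquad\int_\sigma^\infty|\hat z'+\nabla\hat u|^2$$
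are $O(t^{-\delta})=O(e^{-c\sigma})$. Thus (3) holds for $(\hat u,\hat W)$ on the clock $\sigma$. By induction,
$$\hat z=\sum_{i=2}^kw_i\log_{i-1}\sigma+\text{const}+o(1),\tag{12}$$
with nonzero pairwise orthogonal $w_i\in\hat W$.

### Step 5: Returning to the original clock

By (10) and the convergence of $h$, we have $g=\sigma/|w|^2+c_0+o(1)$ for some real $c_0$. Since $\dot\sigma=e^{-g}$,
$$\frac d{dt}\exp\Big(\frac\sigma{|w|^2}+c_0\Big)\to\frac1{|w|^2}.$$
It follows that $tE\to|w|^2$ and $\sigma=|w|^2\log t+\text{const}+o(1)$. In particular, $\log_{i-1}\sigma=\log_it+\text{const}+o(1)$ for $i\ge2$.

Substitute (10) and (12) into $z=\hat z+\langle w,z\rangle v$. This gives the expansion with $w_1=w$. ∎

## C Analysis of FedPG

### C.1 Proof of Lemma 5.1

We may assume $\kappa\le1/2$. The score $\nabla\log\pi_\theta$ is bounded, so the estimators are bounded and have conditional variance at most $C/B_r$. Their bias is at most $C(T_r+1)\gamma^{T_r}\le C(r+1)^{-2}$.

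**Schedule S-1.** Here $\alpha_r\to0$, and the local iterates stay within $C\alpha_r$ of $\theta^r$. Hence
$$\theta^{r+1}=\theta^r+\alpha_r\big(\nabla J(\theta^r)+b_r\big)+m_r,\qquad|b_r|\le C\big(\alpha_r+(r+1)^{-2}\big),$$
where the $m_r$ are martingale differences with $\mathbb E|m_r|^2\le C\alpha_r^2/(H_rB_r)$.

Let $\bar\theta$ and $X$ be the piecewise linear interpolations of $\theta^r$ and $\sum_{i<r}m_i$ at the times $t_r$. For integers $j$, put $\omega_j=\sup_{t\in[j,j+2]}|X(t)-X(j)|$.

By Doob's inequality, $\mathbb E\omega_j^2\le C\sum\mathbb E|m_r|^2$, where the sum is over the rounds whose time interval meets $[j,j+2]$. Each round meets boundedly many of these intervals, all with $j\le t_{r+1}$. So S-1 gives $\sum_jj^{1+\kappa}\omega_j^2<\infty$ almost surely.

We smooth the noise by setting
$$\vartheta(t)=\bar\theta(t)-X(t)+\int_t^{t+1}X .$$
For $t\in(t_r,t_{r+1})$,
$$\dot\vartheta=\nabla J(\theta^r)+b_r+X(t+1)-X(t),\qquad|\vartheta(t)-\theta^r|\le C\alpha_r+2\omega_{\lfloor t\rfloor}.$$
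Therefore $|\dot\vartheta-\nabla J(\vartheta)|\le C(\alpha_r+(r+1)^{-2}+\omega_{\lfloor t\rfloor})$. By S-1 and $t_r=O(r)$, the square of this error is integrable against $t^{1+\kappa}dt$, which proves (2). Finally,
$$|\vartheta(t_r)-\theta^r|\le2\omega_{\lfloor t_r\rfloor}=o(t_r^{-1/2}).$$

**Schedule S-2.** Write $\theta^{r+1}=\theta^r+\eta(G_r+e_r)$ with $G_r=\nabla J(\theta^r)$. Since $\mathbb E\sum_rr^{1+\kappa}|e_r|^2<\infty$, almost surely $\sum_{i\ge r}|e_i|^2=O(r^{-1-\kappa})$. Smoothness gives
$$J(\theta^{r+1})-J(\theta^r)\ge\tfrac\eta2\big(|G_r|^2-|e_r|^2\big),$$
so $J(\theta^r)$ converges to some $J_\infty$.

Let $S_r=\sum_{i\ge r}|G_i|^2$. Summing the last inequality and applying Corollary 4.2 to $J_\infty-J$ gives $S_r\le C|G_r|+C/r$ for large $r$. Some $r\in[R,2R]$ has $|G_r|^2\le S_R/R$, so $S_{2R}\le C\sqrt{S_R/R}+C/R$. Hence
$$S_R=O(1/R),\qquad\sum_{r\ge R}|G_r|^3=O(R^{-3/2}).$$

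Put $K_r=\nabla^2J(\theta^r)$, $k_r=K_rG_r$ and $Y_r=\langle G_r,K_rG_r\rangle$. As the third derivative is bounded,
$$G_{r+1}=G_r+\eta k_r+\varrho_r,\qquad|\varrho_r|\le C(|G_r|^2+|e_r|),\qquad\|K_{r+1}-K_r\|\le C(|G_r|+|e_r|).$$
Expanding $Y_{r+1}$ and using $\eta\|K_r\|\le1$,
$$\begin{aligned}Y_{r+1}-Y_r&\ge\eta|k_r|^2-4|k_r||\varrho_r|-L_2|\varrho_r|^2-C(|G_r|+|e_r|)^3\\&\ge\tfrac\eta2|k_r|^2-C\big(|G_r|^3+|e_r|^2\big).\end{aligned}$$
Sum this from an index in $[R,2R]$ at which $|G_r|^2=O(R^{-2})$. Since $Y_r\to0$, we obtain $\sum_{r\ge2R}|k_r|^2=O(R^{-1-\kappa})$.

Let $\vartheta$ be the piecewise linear interpolation of the iterates. On $(t_r,t_{r+1})$,
$$|\dot\vartheta-\nabla J(\vartheta)|\le C\big(|k_r|+|G_r|^2+|e_r|\big),$$
which proves (2). ∎

### C.2 Proof of Theorem 5.2

Apply Theorem 4.3 to the curve $\vartheta$ of Lemma 5.1. Since $\theta^r-\vartheta(t_r)\to0$, part 1 follows. Substituting the expansion into the softmax gives part 2, and the limiting value is $J(\pi_\infty)$ by continuity.

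Smoothness and $\int_t^\infty|\dot\vartheta|^2=O(1/t)$ give
$$|\nabla J(\vartheta(t))|\le\int_t^{t+1}\big((1+L_2)|\dot\vartheta|+|e|\big)=O(t^{-1/2}).\tag{13}$$
Thus $J(\theta^r)-J(\vartheta(t_r))=o(1/t_r)$, which proves the limit in part 3.

By (13) and Corollary 4.2, $J(\pi_\infty)\in\mathcal V$. Each value in $\mathcal V$ allows finitely many $w_1$, which proves part 4.

It remains to bound $|w_1|$. For each $s$, fix $a_s\in\mathcal A_{w_1}(s)$. In (1) we may replace $\phi(s,a)$ by $\phi(s,a)-\phi(s,a_s)$. The terms with $a\in\mathcal A_{w_1}(s)$ then lie in $\Phi_{w_1}$. For the other actions, the expansion gives $\pi_{\vartheta(t)}(a|s)=O(t^{-1-\delta})$. The component of $\dot\vartheta$ orthogonal to $\Phi_{w_1}$ is therefore integrable. Hence $w_1\in\Phi_{w_1}$ and $|w_1|^2\le K_\phi$. ∎

### C.3 Proof of Theorem 5.3

**First-order optimality.** This step adapts an argument of Agarwal et al. (2021). Suppose that $D^{\pi_\infty}(s,a)>0$, and write $\vartheta_b=\vartheta(s,b)$. By the expansion, each difference $\vartheta_b-\vartheta_a$ has a limit in $[-\infty,\infty]$. Let
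$$I=\{a\}\cup\{b:\vartheta_b-\vartheta_a\to-\infty\}.$$
For $b\in I\setminus\{a\}$ we have $\pi(b|s)=o(\pi(a|s))$. By (1), both $\partial_{s,a}J$ and $\sum_{b\in I}\partial_{s,b}J$ are eventually positive.

As $e$ is integrable, $\vartheta_a$ and $\sum_{b\in I}\vartheta_b$ are bounded below. By the definition of $I$, so is every $\vartheta_b$ with $b\notin I$. The total $\sum_b\vartheta_b$ is bounded, because $\sum_b\partial_{s,b}J=0$. The logits outside $I$ are therefore also bounded above.

It follows that $\pi(a|s)$ stays bounded away from zero, and so does $\partial_{s,a}J$. This contradicts (13). Hence $D^{\pi_\infty}\le0$.

**Near-optimality.** For any policy and any two agents,
$$Q_c-Q_{c'}=\mathsf r_c-\mathsf r_{c'}+\gamma(\mathsf P_c-\mathsf P_{c'})V_c+\gamma\mathsf P_{c'}(V_c-V_{c'}).$$
Since $0\le V_c\le1/(1-\gamma)$, this gives
$$\|A_c-A_{c'}\|_\infty\le2\|Q_c-Q_{c'}\|_\infty\le\frac{2\varepsilon_{\mathsf r}}{1-\gamma}+\frac{\gamma\varepsilon_{\mathsf P}}{(1-\gamma)^2}=(1-\gamma)\Delta .$$

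If $\rho$ has full support, all occupancies are positive. So $D^{\pi_\infty}(s,a)\le0$ implies that some agent has a nonpositive advantage at $(s,a)$. Every agent then satisfies $A_c^{\pi_\infty}\le(1-\gamma)\Delta$. The performance difference lemma gives $V_c^\star-V_c^{\pi_\infty}\le\Delta$.

**The constant.** Let $w\in\Phi_w$. Then $w(s,\cdot)$ is supported on $\mathcal A_w(s)$, sums to zero, and has range at most $1$ on that set. Thus $|w(s,\cdot)|^2\le|\mathcal A|/4$, and $K_\phi\le|\mathcal S||\mathcal A|/4$. The stated rate follows from Theorem 5.2.

For equality, take one agent and make every state absorbing. Give reward $1$ to half of the actions and $0$ to the others, and use exact gradients from $\theta^0=0$. By symmetry, the logits at state $s$ are $\pm y_s/2$. Up to an integrable error, $\dot y_s\asymp e^{-y_s}$, so $y_s=\log t+O(1)$. Every coordinate of $w_1$ is therefore $\pm1/2$. ∎

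## D Proof of Theorem 6.1

The states are $1,\dots,k$ and an absorbing state $k+1$. The actions are *stop* and *go*. Rewards equal $1/2$ unless specified below.

- *Stop* leads to $k+1$.
- At a state $2\le j\le k$, *go* leads to $j+1$. Its reward is $1/2-\varepsilon$ for agent 1 and $1/2+\varepsilon$ for agent 2.
- At state $1$, *go* has reward $1/2-\varepsilon$ for both agents. Agent 1 moves to state $2$ with probability $\varepsilon$ and to $k+1$ otherwise. Agent 2 moves to $k+1$.

**Separate training.** On $\{1,\dots,k\}$, each agent has a unique optimal action. Agent 1 always stops, while agent 2 stops at state $1$ and goes elsewhere. By Theorem 5.3 with $M=1$, each agent's value gap is $O(1/t_r)$. By the performance difference lemma, this gap is at least a constant times the probability of any suboptimal action. This proves part 1.

**Joint training.** Put $x_j=\pi(\text{go}|j)$. Starting from any state $j\ge2$, the two agents' deviations from the baseline reward $1/2$ cancel. Therefore
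$$J=\frac1{2(1-\gamma)}-\sum_{i=1}^kb_i\,x_1\cdots x_i$$
for some constants $b_i>0$.

Let $y_j$ be the logit of *go* minus that of *stop* at state $j$, along the curve of Lemma 5.1. Then
$$\dot y_j=-2(1-x_j)\sum_{i\ge j}b_i\,x_1\cdots x_i+e_j,$$
with $e_j$ integrable. The function $\tilde y_j=y_j+\int_t^\infty e_j$ is decreasing. Hence $1-x_j\asymp1$ and $x_j\asymp e^{\tilde y_j}$, which gives
$$\frac d{dt}e^{-\tilde y_j}\asymp x_1\cdots x_{j-1}.$$

By induction on $j$, we obtain $x_1\asymp1/t$ and $x_j\asymp1/\log_{j-1}t$ for $2\le j\le k$. Thus $y_j=-\log_jt+O(1)$ for every $j\le k$. The sum of the logits at each state converges, and so do the logits at the absorbing state. The expansion therefore has exactly $k$ logarithmic terms, and parts 2 and 3 follow. ∎
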